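# Confidence Bounds for All Convex Risk Measures at the Price of a Single Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Luo (2023) bound many risk measures at once by evaluating them at two transformations of the empirical distribution. We construct better transformations for risk-averse risk measures. This class contains conditional value at risk (CVaR), spectral and concave distortion risk measures, convex certainty equivalents, and all law-invariant convex risk measures. The construction rests on a maximal inequality: a mixture betting bound for one mean holds at all stop-loss thresholds simultaneously, with no multiplicity correction. For one choice of mixture, our bounds are at least as tight as those of Liang and Luo on every sample, at the same confidence level. For a second choice, the CVaR upper bound matches every valid competitor at every distribution, risk level and sample size $n$, up to a factor $(\log n)^{1+o(1)}$ in the failure probability. We prove that this factor is unavoidable. The second choice also attains the optimal width constant for CVaR, which all bounds based on confidence bands for the distribution function can miss by an arbitrarily large factor.

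## 1 Introduction

A decision maker who cares about large losses needs a guaranteed range for a risk measure of an unknown loss distribution. Often several risk measures are examined, or one is chosen after the data are seen. It is then useful to have a *common solution*: a pair of data-dependent distributions whose risk values enclose the true value for all risk measures of interest.

The main theorems of Liang and Luo (2023, Theorems 4.1 and 4.2) give such a pair. They optimize the risk measure over a supremum ball or a Wasserstein ball around the empirical distribution. The solutions are optimal for these balls, but the radii ignore the variance of the tail. Sharper confidence bands for the cumulative distribution function (CDF) remove only part of this slack.

In this paper, we constrain the stop-loss transform $t\mapsto \mathbb E(X-t)_+$ in place of the CDF. Our contributions are as follows.

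**(1)** We show that a mixture betting bound for a mean is valid at all thresholds $t$ at once (Proposition 3.1). This gives a common solution for all risk-averse risk measures (Theorem 4.1). For a suitable mixture, it is at least as tight as both solutions of Liang and Luo on every sample (Theorem 4.2).

**(2)** For a second mixture, we obtain variance-adaptive bounds with explicit constants (Theorem 4.3). The CVaR upper bound is instance-optimal in finite samples among all valid methods. Nothing is lost in the width or the sample size, and only a logarithmic factor is lost in the failure probability (Theorem 5.1). No common solution avoids this factor (Theorem 5.2).

**(3)** We show that the second mixture attains the optimal width constant for CVaR, and that CDF bands in general cannot (Theorem 5.3). We also extend the bounds to unbounded losses (Proposition 6.1).

### 1.1 Related Work

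**Band-based methods.** Anderson (1969) bounded a mean through a CDF band, and Thomas and Learned-Miller (2019) did the same for CVaR. Liang and Luo (2023) treat general risk measures. Snell et al. (2023) obtain tighter bounds from the statistic of Berk and Jones (1979) and its truncations. Dümbgen and Wellner (2023) refine the bands further. Theorem 5.3 gives a lower bound for all methods of this kind.

**Betting and KL-inf methods.** Betting bounds for one mean are developed by Waudby-Smith and Ramdas (2024) and Orabona and Jun (2024). Shekhar and Ramdas (2023) prove their optimality up to a factor 2 in the width and an additive $O(\log n)$ next to $\log(1/\delta)$. Ming et al. (2026) use elementary symmetric polynomials to remove the $\log n$ term from the KL-inf concentration bound for one mean.

Agrawal et al. (2021) give KL-inf intervals for a single CVaR. Clerico et al. (2025) make betting bounds uniform over a monotone family through a continuous union bound. These two results are anytime valid and pay an additive term of order $\log n$. We work at a fixed sample size, and our corresponding term is $(1+o(1))\log\log n$ for all CVaR levels together.

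**Maximal inequalities.** Reeve (2024) proves the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality from a reverse martingale. Proposition 3.1 extends his martingale bound to families that need not form martingales, and the choice of bet in Lemma A.1 is his minimax idea. The first-passage argument in Proposition 3.1 is of the kind used for demimartingales by Newman and Wright (1982) and Ming et al. (2026). The latter maximize over the degree of a symmetric polynomial for one random variable. We fix the polynomial and maximize over functions of the data.

Section 2 fixes notation. Section 3 sets up the optimization problem and Section 4 solves it. Section 5 studies optimality, Section 6 treats unbounded losses, and Section 7 concludes. All proofs are in the appendices.

## 2 Preliminaries

Let $\mathscr D$ be the set of distributions on $[a,b]$, identified with their CDFs. Let $X_1,\dots,X_n$ be i.i.d. from $F\in\mathscr D$, with empirical CDF $F_n$. Fix $\delta\in(0,1)$ and put $H_n=\sum_{j=1}^n 1/j$.

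**Stop-loss order.** For $t\in[a,b]$, define
$$\pi_F(t)=\mathbb E_F(X-t)_+=\int_t^b(1-F(x))\,dx,\qquad \sigma_F^2(t)=\operatorname{Var}_F\big((X-t)_+\big).$$
We write $\pi_n$ and $\sigma_n$ when $F=F_n$. A function on $[a,b]$ equals $\pi_G$ for some $G\in\mathscr D$ exactly when it is convex, nonincreasing, 1-Lipschitz and zero at $b$. We write $F\preceq G$ if $\pi_F\le\pi_G$. This is the increasing convex order.

**Risk measure.** We call $\mathrm T$ *risk-averse* if $F\preceq G$ implies $\mathrm T(F)\le \mathrm T(G)$. The CVaR with tail mass $\alpha\in(0,1]$ is $C_\alpha(F)=\frac1\alpha\int_{1-\alpha}^1F^{-1}(y)\,dy$.

**Fact 1** (Rockafellar and Uryasev, 2002; Föllmer and Schied, 2016). *We have*
$$C_\alpha(F)=\min_{t\in[a,b]}\Big\{t+\frac{\pi_F(t)}{\alpha}\Big\}=a+\frac1\alpha\int_a^b\min\{1-F(x),\alpha\}\,dx. \tag{1}$$
*For $\alpha<1$ the minimum is attained at $F^{-1}(1-\alpha)$. Spectral risk measures, and distortion risk measures with continuous concave distortion, are mixtures of CVaRs. These and all other law-invariant convex risk measures are risk-averse.*

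Certainty equivalents with increasing convex utility are risk-averse. So is rank-dependent expected utility with continuous convex weight and convex value function. The class therefore contains every risk measure in Theorem 4.2 of Liang and Luo.

**Betting bound for a mean.** For $y\in[0,\infty)^n$, let $\bar y$ be its mean. Let $A_j(y)$ be the average of $\prod_{i\in I}y_i$ over the subsets $I$ of size $j$, with $A_0=1$. Given weights $w_0,\dots,w_n\ge0$ with sum at most 1, define
$$M(y)=\sum_{j=0}^n w_jA_j(y),\qquad L(y)=\sup\{m>0: M(y/m)>2/\delta\},$$
with $\sup\emptyset=0$. By continuity and monotonicity, for $m>0$,
$$L(y)>m\iff M(y/m)>2/\delta. \tag{2}$$
In particular, $L$ is lower semicontinuous. The *binomial weights* $w_j=\binom nj\lambda^j(1-\lambda)^{n-j}$ give the wealth of a constant bet $\lambda\in[0,1]$:
$$M(y)=W_\lambda(y):=\prod_{i=1}^n(1-\lambda+\lambda y_i).$$

**Fact 2** (Maclaurin). *The quantity $A_j(y)^{1/j}$ is nonincreasing in $j\ge1$. Consequently $L(y)\le\bar y$.*

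**Fact 3** (Sion, 1958). *Let $x$ range over a compact convex set and $z$ over a convex set. If a real function $f(x,z)$ is continuous and quasi-convex in $x$, and continuous and quasi-concave in $z$, then $\min_x\sup_z f=\sup_z\min_x f$.*

## 3 Stop-loss Optimization Framework

### 3.1 Band-based Approach

Put $c=\sqrt{\log(2/\delta)/(2n)}$. The supremum-ball solutions of Liang and Luo are
$$\mathrm PF_n=(F_n-c)_+,\qquad \mathrm NF_n=\min\{F_n+c,1\}\qquad\text{on }[a,b).$$
Both lie within Wasserstein distance $(b-a)c$ of $F_n$. This is less than the radius $(b-a)\big(256+8\sqrt{e\log(1/\delta)}\big)/\sqrt n$ of their Wasserstein ball. It therefore suffices to improve on $\mathrm PF_n$ and $\mathrm NF_n$.

We call a data-dependent $\tilde F\in\mathscr D$ a *band* if $\mathbb P_F(\tilde F\le F\text{ everywhere})\ge1-\delta$ for all $F$. A transformation that gives a valid upper bound for every monotone risk measure must be a band. To see this, apply it to the monotone, translation-invariant functional $G\mapsto\inf_y\{G^{-1}(y)-F^{-1}(y)\}$. Going beyond bands therefore requires a restriction such as risk aversion.

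### 3.2 A Maximal Inequality

Call a family $\mathcal H$ of nondecreasing functions $\mathbb R\to[0,\infty)$ *ordered* if any two members can be labelled $h,h'$ so that
$$h'(x)h(z)\le h(x)h'(z)\qquad\text{whenever }x\le z.$$
This says that $h'/h$ is nondecreasing. Three examples are $\{(x-t)_+\}_{t\in\mathbb R}$, $\{\min(x_+,u)\}_{u\ge0}$ and $\{\mathbb 1\{x>t\}\}_{t\in\mathbb R}$.

**Proposition 3.1.** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. real random variables. Let $\mathcal H$ be a countable ordered family with $\mathbb Eh(Z)<\infty$ for all $h\in\mathcal H$. For any weights,*
$$\mathbb P\big(\exists h\in\mathcal H:\ L(h(Z_1),\dots,h(Z_n))>\mathbb E h(Z)\big)\le\delta/2 .$$

The right side is what Markov's inequality gives for a single $h$.

### 3.3 The Optimization Problem

For $t\in[a,b]$, define
$$\underline\pi(t)=L\big(((X_i-t)_+)_{i\le n}\big),\qquad \overline\pi(t)=b-t-L\big((b-\max\{X_i,t\})_{i\le n}\big).$$
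By Fact 2, $0\le\underline\pi\le\pi_n\le\overline\pi$, and all three vanish at $b$. Our upper confidence bound is the value of
$$\max_{G\in\mathscr D}\ \mathrm T(G)\quad\text{s.t.}\quad \pi_G\le\overline\pi . \tag{3}$$
The lower confidence bound is obtained from the constraint $\pi_G\ge\underline\pi$.

## 4 The Common Solution

Let $f:[a,b]\to[0,\infty)$ satisfy $f(b)=0$. Some stop-loss transform lies below $f$, for example that of the point mass at $a$. By the characterization in Section 2, the pointwise supremum of all such transforms is again a stop-loss transform. Denote its distribution by $\Gamma f$. This is the usual supremum in the increasing convex order (see, e.g., Mao et al., 2022). Set
$$\overline F_n=\Gamma\overline\pi,\qquad \underline F_n=\Gamma\underline\pi .$$

**Theorem 4.1.** *For any weights, $\overline F_n$ solves (3) for every risk-averse $\mathrm T$. Each of the events $F\preceq\overline F_n$ and $\underline F_n\preceq F$ has probability at least $1-\delta/2$. Hence, with probability at least $1-\delta$,*
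$$\mathrm T(\underline F_n)\le \mathrm T(F)\le \mathrm T(\overline F_n)\quad\text{for all risk-averse }\mathrm T.$$
*The two distributions are determined by*
$$C_\alpha(\Gamma f)=\inf_{t\in[a,b]}\{t+f(t)/\alpha\},\qquad\alpha\in(0,1]. \tag{4}$$

The first choice of weights improves on Liang and Luo at no cost in confidence.

**Theorem 4.2.** *There is $\lambda\in(0,1)$, depending only on $n$ and $\delta$, whose binomial weights give*
$$\mathrm T(\mathrm NF_n)\le \mathrm T(\underline F_n)\le \mathrm T(F_n)\le \mathrm T(\overline F_n)\le \mathrm T(\mathrm PF_n)$$
*on every sample and for every risk-averse $\mathrm T$. Moreover, $C_\alpha(\overline F_n)<C_\alpha(\mathrm PF_n)$ whenever $C_\alpha(\mathrm PF_n)<b$.*

The second choice, which we call the *adaptive weights*, is defined by
$$M(y)=\frac1{2H_n}\sum_{j=1}^n\frac{A_j(y)}j+\frac12\int_0^1W_\lambda(y)\,\frac{\sqrt n\,d\lambda}{(1+\sqrt n\lambda)^2}. \tag{5}$$
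Let $r>0$ solve $(e^r-1)/r=4H_n/\delta$.

**Theorem 4.3.** *We have $r\le\log(4H_n/\delta)+\log\big(2\log(4H_n/\delta)\big)$. With the adaptive weights, on every sample and for every $t\in[a,b]$,*
$$\overline\pi(t)\le\pi_n(t)+\sigma_n(t)\sqrt{\frac{2r}n}+\frac{(b-t)r}n,\qquad \underline\pi(t)\ge\pi_n(t)-\sigma_n(t)\sqrt{\frac{2r}n}-\frac{\pi_n(t)r}n .$$
*In particular, with probability at least $1-\delta/2$, the following holds for all $\alpha\in(0,1)$, where $q_n=F_n^{-1}(1-\alpha)$:*
$$C_\alpha(F)\le C_\alpha(F_n)+\frac{\sigma_n(q_n)}{\alpha}\sqrt{\frac{2r}n}+\frac{(b-q_n)r}{\alpha n}.$$

**Remark 4.4.** Averaging the binomial and adaptive weights gives the tightness guarantees of Theorems 4.2 and 4.3 together, with $\delta/2$ in place of $\delta$ in $\lambda$, $c$ and $r$.

**Remark 4.5.** For the family of indicators, Proposition 3.1 and Lemma A.1 reduce to Reeve's proof of the DKW inequality. That case recovers the band of Liang and Luo, which covers all monotone risk measures.

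**Computational issue.** Each value of $L$ is the root of a monotone scalar equation. For binomial weights, one evaluation of that equation costs $O(n)$. For the upper bound in Theorem 4.2, it suffices to compute $\overline\pi$ at $a,X_1,\dots,X_n,b$ and interpolate linearly. Validity is preserved because $\pi_F$ is convex. Domination is preserved because $\pi_{\mathrm PF_n}$ is linear between these points.

## 5 Improvement of Confidence Bounds

Throughout this section, $\overline F_n$ and $\underline F_n$ use the adaptive weights. A statistic $U$ is a *$\delta'$-valid upper bound* for $C_\alpha$ if $\mathbb P_G(U<C_\alpha(G))\le\delta'$ for all $G\in\mathscr D$. Valid lower bounds are defined symmetrically.

### 5.1 Optimality in Finite Samples

The competitor in the next theorem needs to be valid for only one level $\alpha$. It may also be tuned to the true $F$.

**Theorem 5.1.** *For all $n$, $F\in\mathscr D$, $\alpha\in(0,1]$, $\delta'\in(0,1)$ and $m\in\mathbb R$, every $\delta'$-valid upper bound $U$ for $C_\alpha$ satisfies*
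$$\mathbb P_F\big(C_\alpha(\overline F_n)\ge m\big)\le\mathbb P_F(U\ge m)+e^r\delta', \tag{6}$$
*where $e^r=1+4rH_n/\delta$.*

Thus, up to probability $\gamma$, our bound is stochastically no larger than any bound with failure probability $\gamma e^{-r}$.

The theorem extends to spectral risk measures when the competitor is itself a common solution. Suppose $\tilde F\in\mathscr D$ satisfies $\mathbb P_G(G\preceq\tilde F)\ge1-\delta'$ for all $G$. Integrating (6) over $m\in[a,b]$ and mixing over $\alpha$ gives, for every spectral risk measure,
$$\mathbb E\,\mathrm T(\overline F_n)\le\mathbb E\,\mathrm T(\tilde F)+(b-a)e^r\delta'.$$

For fixed $\delta$, we have $e^r=(\log n)^{1+o(1)}$. This growth is the best possible.

**Theorem 5.2.** *Fix $\delta$ and $[a,b]=[0,1]$. Let $\tilde F_n\in\mathscr D$ be data-dependent, with $\mathbb P_F(F\preceq\tilde F_n)\ge1-\delta$ for all $F$. Suppose $C_\alpha(\tilde F_n)$ satisfies (6) for all $F,\alpha,\delta',m,U$, with $K_n$ in place of $e^r$. Then $K_n\ge(\log n)^{1-o(1)}$.*

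### 5.2 Comparison with Every Band

Let $D$ be the gap of a confidence bound: the upper bound minus $C_\alpha(F)$, or $C_\alpha(F)$ minus the lower bound. We say that its *width constant* at $F$ is at most $\kappa$ if, for every $\varepsilon>0$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}\ \mathbb P_F\Big(D>(\kappa+\varepsilon)\sqrt{2\log(1/\delta)/n}\Big)=0 .$$
It is at least $\kappa$ if the same holds for the event $D<(\kappa-\varepsilon)\sqrt{2\log(1/\delta)/n}$.

**Theorem 5.3.** *Suppose the minimizer $q$ in (1) is unique and $\sigma_F(q)>0$.*

1. *Both $C_\alpha(\overline F_n)$ and $C_\alpha(\underline F_n)$ have width constant at most $\sigma_F(q)/\alpha$.*
2. *Every $\delta$-valid upper or lower bound for $C_\alpha$ has width constant at least $\sigma_F(q)/\alpha$.*
3. *For every band $\tilde F$, the bound $C_\alpha(\tilde F)$ has width constant at least $\frac1\alpha\int_q^b\sqrt{F(1-F)}\,dx$.*
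4. *The bound $C_\alpha(\mathrm PF_n)$ has width constant exactly $(b-q)/(2\alpha)$.*

### 5.3 Illustrating Examples

**Table 1.** Width constants of upper bounds for CVaR.

| Method | Width constant | Uniform on $[0,1]$, $\alpha=0.05$ |
|---|---|---|
| Liang and Luo (2023) | $(b-q)/(2\alpha)$ | $0.500$ |
| Any band | $\ge\frac1\alpha\int_q^b\sqrt{F(1-F)}\,dx$ | $\ge0.146$ |
| This paper (optimal) | $\sigma_F(q)/\alpha$ | $0.127$ |

Minkowski's inequality gives $\sigma_F(q)\le\int_q^b\sqrt{F(1-F)}\,dx$, so no band has a smaller constant than ours.

The ratio of the two constants is unbounded. Take $1-F(x)=\frac\alpha2\min\{1,\epsilon^2/x^2\}$ on $[0,1)$, with $\epsilon\in(0,1)$. Then $q=0$, and
$$\sigma_F^2(0)\le\alpha\epsilon^2\log(e/\epsilon),\qquad\int_0^1\sqrt{F(1-F)}\,dx\ge\tfrac12\sqrt\alpha\,\epsilon\log(e/\epsilon).$$
Every band therefore loses a factor of at least $\frac12\sqrt{\log(e/\epsilon)}$.

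## 6 Application to Unbounded Losses

Liang and Luo name boundedness as the main limitation of their framework. Proposition 3.1 does not use boundedness. For the upper bound, we truncate and add a known bound on the discarded tail, as Ramdas and Martinez-Taboada (2026) do for a mean.

**Proposition 6.1.** *Let $F$ be a distribution on $\mathbb R$ with $\mathbb EX_+<\infty$. Each of the following statements holds with probability at least $1-\delta/2$, simultaneously for all $\alpha\in(0,1)$.*

1. *We have $C_\alpha(F)\ge\inf_{t\in\mathbb R}\{t+\underline\pi(t)/\alpha\}$.*
2. *Let $b,\xi$ be fixed numbers with $\mathbb E(X-b)_+\le\xi$. Let $\pi_n^b,\sigma_n^b$ be computed from the values $\min\{X_i,b\}$. Then*
$$C_\alpha(F)\le\inf_{t\le b}\Big\{t+\frac1\alpha\Big(\pi_n^b(t)+\sigma_n^b(t)\sqrt{\frac{2r}n}+\frac{(b-t)r}n+\xi\Big)\Big\}.$$

For example, suppose $\mathbb EX_+^p\le B$ with $p>1$. Take $b=(Bn/r)^{1/p}$ and $\xi=Bb^{1-p}$. Then $br/n+\xi=2B^{1/p}(r/n)^{1-1/p}$, which is $o(n^{-1/2})$ for $p>2$ and fixed $\delta$. This covers sub-Gaussian and sub-exponential losses with known tail bounds.

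## 7 Conclusion

Constraining the stop-loss transform gives a common solution that improves on the supremum and Wasserstein solutions on every sample. With adaptive weights, it is optimal for CVaR in the senses of Section 5.

Two limitations remain. Theorem 5.1 concerns upper bounds only, and our optimality result for lower bounds is asymptotic. Also, for a single prespecified risk measure other than CVaR, a tailored bound may be tighter than any common solution.

## A Proof of Theorems

### A.1 Proof of Proposition 3.1

By continuity of probability, we may assume that $\mathcal H$ is finite. We may discard any $h$ with $\mathbb Eh(Z)=0$, since then $L=0$ almost surely.

Let $P$ be the law of $Z$, and let $Q_h$ have density $h/\mathbb Eh(Z)$ with respect to $P$. If $h,h'$ are labelled as in the definition of an ordered family, then for every $u$,
$$Q_{h'}((u,\infty))-Q_h((u,\infty))=\iint_{x\le u<z}\frac{h(x)h'(z)-h'(x)h(z)}{\mathbb Eh(Z)\,\mathbb Eh'(Z)}\,dP(x)\,dP(z)\ge0 .$$
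We can therefore list $\mathcal H$ as $h_1,\dots,h_N$ so that $Q_{h_k}$ is stochastically nondecreasing in $k$.

For $z\in\mathbb R^n$, put
$$M_k(z)=M\big((h_k(z_i)/\mathbb Eh_k(Z))_{i\le n}\big),$$
and let $R_k$ be the measure with density $M_k$ with respect to $P^{\otimes n}$. Expanding $M$ gives
$$R_k=\sum_{I\subseteq\{1,\dots,n\}}\frac{w_{|I|}}{\binom n{|I|}}\;Q_{h_k}^{\otimes I}\otimes P^{\otimes I^c}.$$
Thus $R_k$ has mass at most 1. Coupling each coordinate through its quantile function shows that $R_k(E)$ is nondecreasing in $k$ for every coordinatewise increasing Borel set $E$.

Let $E_k=\{\max_{i\le k}M_i>2/\delta\}$, with $E_0=\emptyset$ and $R_0=0$. These sets are increasing because each $M_i$ is coordinatewise nondecreasing. On $E_k\setminus E_{k-1}$ we have $M_k>2/\delta$. Therefore
$$\frac2\delta\,P^{\otimes n}(E_k\setminus E_{k-1})\le R_k(E_k)-R_k(E_{k-1})\le R_k(E_k)-R_{k-1}(E_{k-1}).$$
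Summing over $k$ gives $\frac2\delta P^{\otimes n}(E_N)\le R_N(E_N)\le1$. By (2), $E_N$ is the event in the statement. ∎

### A.2 Proof of Theorem 4.1

By definition, $\overline F_n$ is feasible for (3), and $G\preceq\overline F_n$ for every feasible $G$. So $\overline F_n$ is optimal.

Apply Proposition 3.1 to $Z=X$ and the functions $(x-t)_+$ with rational $t\in[a,b]$. The function $\underline\pi-\pi_F$ is lower semicontinuous, so if it is positive anywhere, it is positive at a rational point. Hence $\underline\pi\le\pi_F$ with probability at least $1-\delta/2$. On this event, $\underline F_n\preceq F$.

Next take $Z=b-X$ and the functions $\min(z_+,b-t)$. We have $\min(Z_+,b-t)=b-\max\{X,t\}$, whose mean is $b-t-\pi_F(t)$. The same argument gives $\pi_F\le\overline\pi$ with probability at least $1-\delta/2$. On this event, $F\preceq\overline F_n$.

Finally, let $m\in[a,b]$ be the infimum in (4). By (1), $C_\alpha(\Gamma f)\le m$. Let $G$ put mass $\alpha$ at $m$ and the rest at $a$. Then $\pi_G(t)=\alpha(m-t)_+\le f(t)$, so $C_\alpha(\Gamma f)\ge C_\alpha(G)=m$. ∎

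### A.3 Proof of Theorem 4.2

**Lemma A.1.** *There is $\lambda\in(0,1)$, depending only on $n$ and $\delta$, with the following property. For $y\in[0,\infty)^n$, put*
$$p(u)=\frac1n\#\{i:y_i>u\},\qquad m_0=\int_0^\infty(p(u)-c)_+\,du.$$
*Then the binomial weights give $L(y)\ge m_0$, with strict inequality if $m_0>0$.*

*Proof.* If $c\ge1$, then $m_0=0$ and any $\lambda$ works. Otherwise, let $s_0$ be the least positive number of the form $k/n-c$ with integer $k$. For $s\in[s_0,1-c]$ and $\lambda\in(0,1)$, define
$$\varphi(s,\lambda)=(s+c)\log(1-\lambda+\lambda/s)+(1-s-c)\log(1-\lambda).$$
This function is concave in $\lambda$. Its supremum is approached as $\lambda\to c/(1-s)$ and equals the Bernoulli divergence $\mathrm{kl}(s+c\,\|\,s)$. This exceeds $2c^2$ by the strict form of Pinsker's inequality.

With $\beta=\lambda/(1-\lambda)$, we can write
$$\varphi(s,\lambda)=\log(1-\lambda)+(s+c)\log(1+\beta/s)=\log(1-\lambda)+\frac{\beta(s+c)}{\int_0^1s^{1-\theta}(s+\beta)^\theta\,d\theta}.$$
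The denominator is positive and concave in $s$, so $\varphi$ is quasi-convex in $s$. Fact 3 now gives a single $\lambda$ with $\min_s\varphi(s,\lambda)>2c^2$.

Suppose $m_0>0$, and define the probability measure $\nu(du)=(p(u)-c)_+\,du/m_0$ on $[0,\infty)$. For each $i$,
$$\frac{y_i}{m_0}\ge\int\frac{\mathbb 1\{y_i>u\}}{p(u)-c}\,\nu(du).$$
Apply Jensen's inequality to $x\mapsto\log(1-\lambda+\lambda x)$ and sum over $i$. This gives
$$\log W_\lambda(y/m_0)\ge n\int\varphi(p(u)-c,\lambda)\,\nu(du)>2nc^2=\log(2/\delta).$$
By (2), $L(y)>m_0$. ∎

For $y_i=(X_i-t)_+$, we have
$$m_0=\int_t^b(1-F_n-c)_+\,dx=\pi_{\mathrm NF_n}(t).$$
For $y_i=b-\max\{X_i,t\}$, we have
$$m_0=\int_t^b(F_n-c)_+\,dx=b-t-\pi_{\mathrm PF_n}(t).$$
Lemma A.1 therefore gives $\pi_{\mathrm NF_n}\le\underline\pi\le\pi_n\le\overline\pi\le\pi_{\mathrm PF_n}$. By the definition of $\Gamma$,
$$\mathrm NF_n\preceq\underline F_n\preceq F_n\preceq\overline F_n\preceq \mathrm PF_n.$$

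Now suppose $C_\alpha(\mathrm PF_n)<b$, and let $t$ attain the minimum in (1) for $\mathrm PF_n$. Then $\pi_{\mathrm PF_n}(t)<b-t$. So $m_0>0$ and $\overline\pi(t)<\pi_{\mathrm PF_n}(t)$. The strict inequality follows from (4). ∎

### A.4 Proof of Theorem 4.3

**Lemma A.2.** *With the adaptive weights, if $m>0$ and $W_\lambda(y/m)>e^r$ for some $\lambda\in[0,1]$, then $L(y)>m$.*

*Proof.* The polynomial $W_\lambda$ is a convex combination of the $A_j$. Hence $A_J(y/m)>e^r$ for some $J\ge1$. By Fact 2,
$$\sum_{j=1}^J\frac{A_j(y/m)}j>\frac1J\sum_{j=1}^Je^{rj/J}\ge\frac{e^r-1}r=\frac{4H_n}\delta .$$
So $M(y/m)>2/\delta$, and (2) applies. ∎

**Lemma A.3.** *Let $v=\frac1n\sum_i(y_i-\bar y)^2$. For $m,s>0$ and $\lambda=m/(m+s)$,*
$$\frac1n\log W_\lambda(y/m)\ge\frac{\bar y-m-v/(2s)}{\bar y+s}.$$

*Proof.* Put $u_i=(y_i-\bar y)/(\bar y+s)$. Then
$$1-\lambda+\lambda y_i/m=(1+u_i)\,\frac{\bar y+s}{m+s}.$$
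Since $1+u_i\ge s/(\bar y+s)$,
$$u_i-\log(1+u_i)=\int_0^{u_i}\frac{z\,dz}{1+z}\le\frac{u_i^2(\bar y+s)}{2s}.$$
Average over $i$, and use $\sum_iu_i=0$ and $\log\frac{\bar y+s}{m+s}\ge\frac{\bar y-m}{\bar y+s}$. ∎

Put $\rho=r/n$, and suppose $0<m<(1-\rho)\bar y-\sqrt{2\rho v}$. Since $\inf_{s>0}\{\rho s+v/(2s)\}=\sqrt{2\rho v}$, some $s>0$ satisfies
$$\bar y-m-v/(2s)>\rho(\bar y+s).$$
Lemmas A.3 and A.2 then give $L(y)>m$. As $L\ge0$, we conclude that
$$L(y)\ge(1-r/n)\,\bar y-\sqrt{2rv/n}. \tag{7}$$
Substituting the two vectors that define $\underline\pi(t)$ and $\overline\pi(t)$ gives the stated inequalities. The CVaR bound follows from Theorem 4.1 by taking $t=q_n$ in (4).

It remains to bound $r$. Put $B=4H_n/\delta\ge4$ and $r_0=\log(2B\log B)$. Then $e^{r_0}-1\ge Br_0$, because $\log B-\log(2\log B)\ge1-\log2\ge1/B$. Since $(e^x-1)/x$ is increasing, $r\le r_0$. ∎

## B Derivations of Results in Section 5

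### B.1 Proof of Theorem 5.1

We identify a constant bet with the likelihood ratio against a least favorable distribution. This uses the reverse information projection (see Larsson et al., 2024) and the KL-inf duality argument of Honda and Takemura (2010). Agrawal et al. (2021) developed that duality for CVaR.

If $m\le C_\alpha(F)$, the right side of (6) is at least 1. If $m>b$, the left side is 0. The case $m=b$ follows by left continuity in $m$. So assume $C_\alpha(F)<m<b$.

**Step 1: the least favorable distribution.** Let
$$K=\inf\{\mathrm{KL}(F\|G):G\in\mathscr D,\ C_\alpha(G)\ge m\}.$$
This is finite, as a mixture of $F$ with the point mass at $b$ shows. It is attained at some $G^*$, because $\mathscr D$ is weakly compact, $C_\alpha$ is weakly continuous, and KL is lower semicontinuous. In particular, $K>0$.

Let $\mathcal B=\{G\in\mathscr D:\mathrm{KL}(F\|G)\le K\}$, a convex set. Every $G\in\mathcal B$ has $C_\alpha(G)\le m$. Otherwise, mixing a little of $F$ into $G$ would lower the divergence below $K$ and keep $C_\alpha\ge m$.

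By (1) and Fact 3, there is $t\in[a,b]$ such that
$$\pi_G(t)\le\alpha(m-t)\quad\text{for all }G\in\mathcal B.$$
Thus $t\le m$. Equality holds at $G^*$, since $C_\alpha(G^*)\ge m$. Put
$$d=b-t-\alpha(m-t)\ge b-m>0,\qquad Y(x)=\frac{b-\max\{x,t\}}d.$$
Then $\mathbb E_GY\ge1$ for all $G\in\mathcal B$. Also $\mathbb E_{G^*}Y=1$ and $Y(b)=0$.

**Step 2: the likelihood ratio is a bet.** Let $\lambda$ maximize the concave, upper semicontinuous function $\psi(\lambda)=\mathbb E_F\log(1-\lambda+\lambda Y)$ on $[0,1]$. Put $f=1-\lambda+\lambda Y$. Since $\psi(\lambda)\ge\psi(0)=0$, we have $f>0$ almost surely under $F$.

The derivative $\psi'=\mathbb E_F[(Y-1)/f]$, taken one-sided at an endpoint, is nonnegative if $\lambda>0$ and nonpositive if $\lambda<1$. Hence
$$\mathbb E_F[1/f]=1-\lambda\psi'\le1,\qquad\mathbb E_F[Y/f]=1+(1-\lambda)\psi'\le1 .$$
Let $G_0\in\mathscr D$ be the measure $dF/f$ with its missing mass placed at $b$. Then $\mathbb E_{G_0}Y\le1$ and $\mathrm{KL}(F\|G_0)\le\psi(\lambda)$.

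If $\psi(\lambda)<K$, mixing a little more mass at $b$ into $G_0$ gives a member of $\mathcal B$ with $\mathbb EY<1$. This contradicts Step 1, so $\psi(\lambda)\ge K$. Now $f\,dG^*$ is a probability measure, and
$$\mathrm{KL}(F\,\|\,f\,dG^*)=K-\psi(\lambda)\le0.$$
Therefore $dF=f\,dG^*$.

**Step 3: comparison.** Let $\Lambda=\prod_if(X_i)$. If $\Lambda>e^r$, Lemma A.2 gives $\overline\pi(t)<b-t-d=\alpha(m-t)$. By (4), it follows that $C_\alpha(\overline F_n)<m$. Consequently,
$$\mathbb P_F(C_\alpha(\overline F_n)\ge m)\le\mathbb P_F(\Lambda\le e^r)\le\mathbb P_F(U\ge m)+\mathbb E_{G^*}\big[\Lambda\,\mathbb 1\{\Lambda\le e^r,\ U<m\}\big].$$
The last term is at most $e^r\delta'$, because $C_\alpha(G^*)\ge m$. ∎

### B.2 Proof of Theorem 5.2

We use the truncated likelihood ratio method familiar from multiscale testing (e.g., Dümbgen and Spokoiny, 2001). Put $\ell=\log\log n$. Suppose for contradiction that $K_n\le e^{(1-4\eta)\ell}$ along a subsequence, for some $\eta\in(0,1/4)$. All limits are taken along this subsequence.

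**The alternatives.** Let $G_0$ be uniform on $[0,1]$, and let $J=\lfloor\log n/(2\ell)\rfloor$. For $1\le j\le J$, put
$$\alpha_j=(\log n)^{-j}\ge n^{-1/2},\qquad t_j=1-\alpha_j,\qquad h_j(x)=\frac{\pi_{G_0}(t_j)-(x-t_j)_+}{\sigma_j},$$
where $\sigma_j^2=\sigma^2_{G_0}(t_j)=\alpha_j^3/3-\alpha_j^4/4\ge\alpha_j^3/12$.

Under $G_0$, each $h_j$ has mean 0 and variance 1, and $|h_j|\le\sqrt{12}\,n^{1/4}$. For $j<k$,
$$\mathbb E_{G_0}[h_jh_k]\le\frac{\alpha_j\cdot\alpha_k^2/2}{\sigma_j\sigma_k}\le6\sqrt{\alpha_k/\alpha_j}\le\frac6{\sqrt{\log n}} .$$

Let $\mu=\sqrt{2(1-2\eta)\ell}$ and $f_j=1+\mu h_j/\sqrt n$. Then $f_j\to1$ uniformly in $j$ and $x$. For large $n$, let $G_j$ have density $f_j$, and put $\Lambda_j=\prod_if_j(X_i)$.

By Taylor expansion, under $G_j$ the variable $\log\Lambda_j$ has mean $(1+o(1))\mu^2/2$ and variance $O(\mu^2)$, uniformly in $j$. Chebyshev's inequality gives
$$\min_j\ \mathbb P_{G_j}\big((1-3\eta)\ell<\log\Lambda_j\le(1-\eta)\ell\big)\to1. \tag{8}$$

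**The competitors.** Put $d_j=\alpha_j-\pi_{G_0}(t_j)$ and $\lambda_j=\mu d_j/(\sigma_j\sqrt n)$. Since $d_j/\sigma_j\le\sqrt{12}\,n^{1/4}$, we have $\lambda_j\in(0,1)$ for large $n$. Moreover,
$$f_j(x)=1-\lambda_j+\lambda_j\,\frac{1-\max\{x,t_j\}}{d_j}.$$
Let $\delta'=e^{-(1-3\eta)\ell}$. Let $U_j$ be the upper bound for $C_{\alpha_j}$ from Theorem 4.1, with binomial weights $\lambda_j$ and with $2\delta'$ in place of $\delta$. This bound is $\delta'$-valid. By (2) and (4), $\Lambda_j>1/\delta'$ implies
$$U_j<m_j:=t_j+\pi_{G_0}(t_j)/\alpha_j=C_{\alpha_j}(G_0).$$
Since $K_n\delta'\to0$, (8) and the assumed version of (6) give
$$\min_j\mathbb P_{G_j}\big(C_{\alpha_j}(\tilde F_n)<m_j\big)\to1.$$

**The contradiction.** Let $E=\bigcup_j\{C_{\alpha_j}(\tilde F_n)<m_j\}$. On $E$, the relation $G_0\preceq\tilde F_n$ fails, so $\mathbb P_{G_0}(E)\le\delta$. Put
$$V=\frac1J\sum_{j=1}^J\Lambda_j\,\mathbb 1\{\Lambda_j\le e^{(1-\eta)\ell}\}.$$
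By (8) and the preceding limit, $\mathbb E_{G_0}[V\mathbb 1_E]\to1$. For $j\ne k$, we have $\mathbb E_{G_0}[\Lambda_j\Lambda_k]=(1+\mu^2\mathbb E_{G_0}[h_jh_k]/n)^n$. Hence
$$\mathbb E_{G_0}V^2\le\frac{(\log n)^{1-\eta}}J+\exp\Big(\frac{6\mu^2}{\sqrt{\log n}}\Big)\to1 .$$
The Cauchy–Schwarz inequality now gives $1\le\sqrt\delta$, a contradiction. ∎

### B.3 Proof of Theorem 5.3

Write $S=1-F$. Uniqueness of $q$ implies that $S>\alpha$ on $[a,q)$ and $S<\alpha$ on $(q,b]$. Almost surely, $\pi_n\to\pi_F$ and $\sigma_n\to\sigma_F$ uniformly.

The differences $\pi_n(q)-\pi_F(q)$ and $C_\alpha(F_n)-C_\alpha(F)$ are $O_P(n^{-1/2})$ by the DKW inequality. They do not depend on $\delta$, so they do not affect width constants.

**Part 1.** Fix $\varepsilon>0$ and a compact set $\mathcal K\subset(0,\infty)^2$. Put $r'=(1+\varepsilon)\log(1/\delta)$. We claim that, for small $\delta$ and then large $n$, inequality (7) holds with $r'$ in place of $r$ whenever $(\bar y,v)\in\mathcal K$.

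Take
$$s=\sqrt{\frac{nv}{2r'}},\qquad m=\Big(1-\frac{r'}n\Big)\bar y-\sqrt{\frac{2r'v}n},\qquad\lambda=\frac m{m+s}.$$
For large $n$, $m$ is positive, and Lemma A.3 gives $W_\lambda(y/m)\ge e^{r'}$. Since $\log W_\lambda$ is concave in $\lambda$ and zero at $\lambda=0$, we get $W_{z\lambda}(y/m)\ge e^{zr'}$ for $z\in[0,1]$. The mixing density in (5) is decreasing, so with $\theta=\sqrt n\lambda$,
$$M(y/m)\ge\frac{\theta}{2(1+\theta)^2}\cdot\frac{e^{r'}-1}{r'} .$$
As $n\to\infty$, $\theta\to\bar y\sqrt{2r'/v}$ uniformly on $\mathcal K$. For $r'\ge1$, the right side is therefore eventually at least $c_{\mathcal K}\,\delta^{-1-\varepsilon}/(r')^{3/2}$, where $c_{\mathcal K}>0$ depends only on $\mathcal K$. This exceeds $2/\delta$ for small $\delta$, which proves the claim.

For the upper bound, take $t=q$ in (4). The relevant pair $(\bar y,v)$ converges to $(b-q-\pi_F(q),\sigma_F^2(q))$, which lies in $(0,\infty)^2$. By the claim, almost surely for large $n$,
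$$C_\alpha(\overline F_n)\le q+\frac1\alpha\Big(\pi_n(q)+\sigma_n(q)\sqrt{2r'/n}+(b-a)r'/n\Big).$$

For the lower bound, fix a small neighborhood $I$ of $q$ in $[a,b]$ on which $\pi_F$ and $\sigma_F$ are bounded away from zero. By Theorem 4.3, $\underline\pi\to\pi_F$ uniformly. Since $q$ is the unique minimizer in (1), the infimum in (4) can eventually be restricted to $I$. The claim then gives
$$C_\alpha(\underline F_n)\ge C_\alpha(F_n)-\frac1\alpha\Big(\sup_{t\in I}\sigma_n(t)\sqrt{2r'/n}+(b-a)r'/n\Big).$$
Letting $\varepsilon\to0$ and shrinking $I$ proves Part 1.

**A two-point bound.** Fix $\eta\in(0,1)$ and put $\mu=\sqrt{2(1-\eta)\log(1/\delta)}$. Let $h$ be bounded, with mean 0 and variance 1 under $F$. For large $n$, define $dG_n=(1+\mu h/\sqrt n)\,dF$.

Under $F$, the log-likelihood ratio $R=-\sum_i\log(1+\mu h(X_i)/\sqrt n)$ has mean tending to $\mu^2/2$ and variance tending to $\mu^2$. Let $E_n$ be events with $\mathbb P_{G_n}(E_n)\le\delta$. Split them according to whether $R\le(1-\eta/2)\log(1/\delta)$. A change of measure and Chebyshev's inequality give
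$$\limsup_n\mathbb P_F(E_n)\le\gamma:=\delta^{\eta/2}+\frac8{\eta^2\log(1/\delta)}. \tag{9}$$
Here $\gamma$ does not depend on $h$, and $\gamma\to0$ as $\delta\to0$.

**Part 2.** Take $h(x)=((x-q)_+-\pi_F(q))/\sigma_F(q)$. Then
$$\pi_{G_n}(t)=\pi_F(t)+\frac\mu{\sqrt n}\,\mathbb E_F[h(X)(X-t)_+].$$
The last expectation is continuous in $t$ and equals $\sigma_F(q)$ at $t=q$. The minimizers in (1) for $G_n$ converge to $q$. Therefore
$$C_\alpha(G_n)=C_\alpha(F)+(\sigma_F(q)+o(1))\frac\mu{\alpha\sqrt n}.$$
For a $\delta$-valid upper bound $U$, apply (9) to $E_n=\{U<C_\alpha(G_n)\}$. The claim follows because $\eta$ is arbitrary. For lower bounds, use $-h$.

**Part 3.** Write $\tau=\sqrt{F(1-F)}$ and $\tilde S=1-\tilde F$, and fix $q'\in(q,b)$. For $x\ge q'$ with $\tau(x)>0$, take $h(z)=(\mathbb 1\{z>x\}-S(x))/\tau(x)$. Then $1-G_n(x)=S(x)+\mu\tau(x)/\sqrt n$. Since $\tilde F$ is a band, (9) applies to
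$$E_{n,x}=\{\tilde S(x)<S(x)+\mu\tau(x)/\sqrt n\}.$$
By the reverse Fatou lemma and Markov's inequality,
$$\int_{q'}^b\tau(x)\,\mathbb 1_{E_{n,x}}\,dx\le\sqrt\gamma\int_{q'}^b\tau(x)\,dx$$
with probability at least $1-\sqrt\gamma-o(1)$.

Also, $\tilde S\ge S$ everywhere with probability at least $1-\delta$. For large $n$, we have $S(q')+\mu/\sqrt n\le\alpha$. On the intersection of the two events, (1) gives
$$C_\alpha(\tilde F)-C_\alpha(F)\ge(1-\sqrt\gamma)\,\frac{\mu}{\alpha\sqrt n}\int_{q'}^b\tau(x)\,dx .$$
Let $\delta\to0$, then $\eta\to0$ and $q'\downarrow q$.

**Part 4.** By (1),
$$\frac{C_\alpha(\mathrm PF_n)-C_\alpha(F_n)}c=\frac1\alpha\int_a^b\frac{\min\{1-F_n+c,\alpha\}-\min\{1-F_n,\alpha\}}c\,dx .$$
The integrand lies in $[0,1]$. Almost surely, it converges to $\mathbb 1\{x>q\}$ for all $x\ne q$. So the ratio tends to $(b-q)/\alpha$. Finally, $c/\sqrt{2\log(1/\delta)/n}\to1/2$ as $\delta\to0$. ∎

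## C Proof of Proposition 6.1

When $\mathbb EX_+<\infty$ and $\alpha\in(0,1)$, the first formula in (1) holds with $t$ ranging over $\mathbb R$ (Rockafellar and Uryasev, 2002).

Apply the argument of Appendix A.2 to the family $\{(x-t)_+\}_{t\in\mathbb R}$. With probability at least $1-\delta/2$, we get $\underline\pi\le\pi_F$ on $\mathbb R$. This proves the first statement.

For the second statement, put $X^b=\min\{X,b\}$. Apply the same argument, with the adaptive weights, to $Z=b-X^b$ and the family $\{\min(z_+,b-t)\}_{t\le b}$. Together with (7), it shows that with probability at least $1-\delta/2$,
$$\mathbb E(X^b-t)_+\le\pi_n^b(t)+\sigma_n^b(t)\sqrt{2r/n}+(b-t)r/n\qquad\text{for all }t\le b.$$
The statement follows from the identity $(X-t)_+=(X^b-t)_++(X-b)_+$, which holds for $t\le b$. ∎
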